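\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\I{\mathbb I}
\def\R{\mathbb R}
\def\H{\mathcal H}
\def\F{\mathcal F}
\def\N{\mathcal N}
\def\O{\mathcal O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Optimal weights for the online wild bootstrap\\ in function-on-scalar regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate the online wild bootstrap of Cheng, Hu, Lin and Wang for geometric median regression can be made by the choice of its weights. The covariates are bounded, the errors have uniformly bounded inverse moments of order eight, and the step sizes are $\gamma_k=\gamma k^{-\alpha}$ with $0<\alpha<1$. Accuracy is measured by the Kolmogorov distance for a fixed linear functional with positive limiting variance. With Rademacher weights, the error has exact order $\min(1,n^{1/2-\alpha})$ whenever an explicit bias coefficient is nonzero. Replacing the values $\pm1$ by $2/3$ and $-2$ reduces the error to $\O(n^{-1/2}\sum_{k\le n}\gamma_k^2)$ at no extra cost. This is $\O(n^{-1/2})$ for $\alpha>1/2$ and tends to zero for $\alpha>1/4$. We prove matching lower bounds for every $\alpha$. For $\alpha>1/2$, no estimator of the sampling distribution has a better worst-case rate. For $\alpha\le1/2$, a single error law rules out a better rate for all weight laws that center the score, reproduce the Hessian and have eight inverse moments.
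\end{abstract}

\section{Introduction}
\subsection{Online inference for function-on-scalar regression}
When curves arrive in a stream, it is useful to update both estimates and confidence intervals without returning to past data. Consider the function-on-scalar regression model (FSRM)
\begin{equation}\label{model}
Y=X^{T}\beta+U,
\end{equation}
where the response $Y$ and the error $U$ lie in a real separable Hilbert space $\H$, the covariate $X$ lies in $\R^d$, and $\beta\in\H^d$ is the slope function. Extending the geometric median algorithm of \citet{Cardot2013}, \citet{Cheng2024} estimate $\beta$ by averaged stochastic gradient descent (ASGD) on the loss $\|Y-X^T\beta\|$. For inference, they multiply each new residual by a Rademacher weight and feed the product to a second ASGD recursion. Their Theorem 3 states that this online wild bootstrap is consistent for linear functionals of $\beta$ under the Robbins--Monro step conditions. It leaves two questions open.

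First, the theorem gives no rate. Random signs make the residuals symmetric, whereas a zero geometric median does not require symmetric errors. The effect of this mismatch is not visible in the simulations of \citet{Cheng2024}, where both the errors and the covariates are symmetric.

Second, Rademacher weights are only one choice. For least squares, the wild bootstrap \citep{Wu1986} can be refined by matching the third moment of the weights \citep{Liu1988,Mammen1993}. The score of the geometric median, however, sees only the sign of a weight. It is therefore unclear which weights are best, and what the best weights can achieve.

\subsection{Our contributions}
We answer both questions for step sizes $\gamma_k=\gamma k^{-\alpha}$, $0<\alpha<1$. We assume that $X$ is bounded and that $\sup_h\E\|U-h\|^{-8}<\infty$. The error is the Kolmogorov distance between the bootstrap law and the sampling law of one nondegenerate linear functional. We call a weight $W$ \emph{admissible} if
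\begin{equation}\label{adm}
\P(W>0)=\P(W<0)=\tfrac12,\qquad \E|W|^{-1}=1,\qquad \E|W|^{-8}<\infty .
\end{equation}
The first condition centers the bootstrap score, and the second gives it the correct Hessian.

We show that the bootstrap reproduces the leading bias of ASGD multiplied by
\[
\kappa=\E\{\sign(W)\,W^{-2}\}.
\]
Rademacher weights have $\kappa=0$. The only admissible two-point law with $\kappa=1$ is
\begin{equation}\label{opt}
\P(W=2/3)=\P(W=-2)=\tfrac12 .
\end{equation}
Table \ref{tab} gives the resulting errors and our lower bounds. At the value $\alpha=3/4$ used by \citet{Cheng2024}, the new weights improve the error from $n^{-1/4}$ to the minimax rate $n^{-1/2}$. The lower bound for $\alpha\le1/2$ comes from one error law whose spatial sign is skewed in a way that no admissible weight detects. That range lies outside the Robbins--Monro conditions, so there is no conflict with their consistency theorem.

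\begin{table}[ht]
\centering
\caption{Order of the bootstrap error under Assumptions \ref{a1}--\ref{a4}. The Rademacher column assumes that the coefficient $b$ in \eqref{sb} is nonzero.}\label{tab}
\begin{tabular}{llll}
\toprule
Step exponent & Rademacher & Weights \eqref{opt}, worst case & Matching lower bound for\\
\midrule
$1/2<\alpha<1$ & $n^{1/2-\alpha}$ & $n^{-1/2}$ & all estimators\\
$\alpha=1/2$ & $1$ & $n^{-1/2}\log n$ & all admissible weights\\
$1/4<\alpha<1/2$ & $1$ & $n^{1/2-2\alpha}$ & all admissible weights\\
$0<\alpha\le1/4$ & $1$ & $1$ & all admissible weights\\
\bottomrule
\end{tabular}
\end{table}

The closest quantitative results concern normal approximation and the multiplier bootstrap of \citet{Fang2018}, which perturbs gradients rather than residuals. \citet{Shao2022} prove Berry--Esseen bounds for ASGD. For smooth, strongly convex problems in finite dimension and $1/2<\alpha<1$, \citet{Sheshukova2025} bound the multiplier bootstrap error by $n^{1/2-\alpha}$, up to logarithms, in the stronger convex distance. \citet{Belomestny2026} show that the nonlinear bias contributes $n^{1/2-\alpha}$ to the error of a centered Gaussian approximation. Sharp Gaussian approximation for \emph{linear} recursions is studied by \citet{Butyrin2026}. We know of no earlier rate for the residual scheme, and of no published $n^{-1/2}$ bootstrap bound for nonlinear ASGD at a fixed $\alpha\in(1/2,1)$.

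Several ingredients come from earlier work. Conditions on the sign and the first inverse moment of wild weights were introduced by \citet{Feng2011} for offline scalar quantile regression. Expansions of the bias for constant steps are given by \citet{Dieuleveut2020} and \citet{Li2026}. Our summation by parts extends that of \citet{Polyak1992} to polynomials. The normal approximation uses an inequality of \citet{LRP2017}, which builds on \citet{Chatterjee2008}. The minimax view of estimating a sampling distribution goes back to \citet{Beran1982}.

Section \ref{s2} gives a normal approximation for the online estimator. Section \ref{s3} computes the bootstrap error for general weights, and Section \ref{s4} presents the lower bounds. The proofs are in the Appendix.

\medskip\noindent{\bf Notation.}
Let $S(x)=x/\|x\|$, with $S(0)=0$, and let $\N$ be the standard normal distribution function. We write $D^j$ for the $j$th derivative and $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. The statement $\xi=\O_{L^p}(a)$ means $\|\xi\|_p\le Ca$, and $\O_*(a)$ means that this holds for each finite $p$. A homogeneous polynomial is identified with its symmetric multilinear map. For a bounded bilinear map $P$ and a self-adjoint trace-class operator $\Pi=\sum_j\lambda_jv_j\otimes v_j$, put $P[\Pi]=\sum_j\lambda_jP(v_j,v_j)$. Covariance operators are measured in trace norm. The positive constants $c$ and $C$ may change from line to line.

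\section{Normal approximation of the online estimator}\label{s2}
Let $(X_k,Y_k)$ be independent and identically distributed observations from \eqref{model}. Up to a shift of index, the estimator of \citet{Cheng2024} is
\begin{equation}\label{sgd}
\beta_k=\beta_{k-1}+\gamma_kX_kS(Y_k-X_k^T\beta_{k-1}),\qquad \bar\beta_n=\frac1n\sum_{k=1}^n\beta_k,\qquad \bar\beta_0=\beta_0 .
\end{equation}

\begin{assumption}\label{a1}
$X$ is bounded and independent of $U$, and $\Sigma=\E(XX^T)$ is positive definite.
\end{assumption}
\begin{assumption}\label{a2}
$\E S(U)=0$, so that $U$ has geometric median zero.
\end{assumption}
\begin{assumption}\label{a3}
$\sup_{h\in\H}\E\|U-h\|^{-8}<\infty$.
\end{assumption}
\begin{assumption}\label{a4}
$\gamma_k=\gamma k^{-\alpha}$ with $\gamma>0$ and $0<\alpha<1$, and $\beta_0$ is deterministic.
\end{assumption}

Bounded covariates are also used in the proofs of \citet{Cheng2024}. Assumption \ref{a3} raises their exponent from two to eight. It holds if some nine-dimensional orthogonal projection of $U$ has a bounded density, and it places no restriction on the tails of $U$.

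Define the score and its first two moments by
\[
\psi_k(h)=-X_kS(U_k-X_k^Th),\qquad \Phi(h)=\E\psi_k(h),\qquad \Xi(h)=\E\{\psi_k(h)\otimes\psi_k(h)\}.
\]
Put $\Gamma=D\Phi(0)$, $T=D^2\Phi(0)$, $\Omega=\Xi(0)$ and $\Pi=\int_0^\infty e^{-t\Gamma}\Omega e^{-t\Gamma}dt$. These are well defined by Lemma \ref{l1}. Fix $u\in\H^d$, let $F_n=\sqrt n\langle u,\bar\beta_n-\beta\rangle$, and set
\begin{equation}\label{sb}
\sigma^2=\langle\Gamma^{-1}u,\Omega\Gamma^{-1}u\rangle,\qquad b=-\tfrac12\langle\Gamma^{-1}u,T[\Pi]\rangle .
\end{equation}
\emph{We assume throughout that $\sigma>0$.} If $\H$ is a space of functions on a grid, or a reproducing kernel space, then $\langle u,\beta\rangle$ can be a point value $\beta_j(t)$. The coefficient $b$ vanishes if $X$ or $U$ is symmetric about zero. Section \ref{s4} gives an example with $b\ne0$.

To define the finite-sample versions of $\sigma$ and $b$, let $K_k=\I-\gamma_k\Gamma$ and $K_{kl}=K_{k+1}\cdots K_l$, with $K_{kk}=\I$. Put
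\begin{gather*}
Q_k=\gamma_k\sum_{l=k}^nK_{kl},\qquad q_k=Q_ku,\qquad \Pi_l=\sum_{k=1}^l\gamma_k^2K_{kl}\Omega K_{kl},\\
\sigma_n^2=\frac1n\sum_{k=1}^n\langle q_k,\Omega q_k\rangle,\qquad
b_n=-\frac1{2\sqrt n}\sum_{k=1}^n\langle q_k,T[\Pi_{k-1}]\rangle .
\end{gather*}
Finally, let
\[
s_n=\sum_{k=1}^n\gamma_k,\qquad \Lambda_n=\sum_{k=1}^n\gamma_k^2,\qquad r_n=\Lambda_n/\sqrt n .
\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, $\sigma_n\to\sigma$ and $b_n=\{b+o(1)\}s_n/\sqrt n$. For all large $n$,
\[
\sup_x\Big|\P(F_n\le x)-\N\Big(\frac{x-b_n}{\sigma_n}\Big)\Big|\le Cr_n .
\]
\end{theorem}

Thus the sum of the steps governs the bias, and the sum of their squares governs the remainder. For fixed $\gamma$ and $\alpha$, the constant and the threshold for $n$ depend only on upper bounds for $\|X\|$, $\|\Gamma^{-1}\|$, $\|\beta_0-\beta\|$, $\|u\|$, $1/\sigma$ and the supremum in Assumption \ref{a3}. The same is true in Theorem \ref{t2} below for a fixed weight law.

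\section{Online bootstrap inference with general weights}\label{s3}
Let $W_1,W_2,\ldots$ be independent copies of an admissible weight, independent of the data. Starting from $\Upsilon_0=0$, the bootstrap recursion is
\begin{equation}\label{boot}
\Upsilon_k=\Upsilon_{k-1}+\gamma_kX_kS\{W_k(Y_k-X_k^T\bar\beta_{k-1})-X_k^T\Upsilon_{k-1}\},\qquad
F_n^*=\frac1{\sqrt n}\sum_{k=1}^n\langle u,\Upsilon_k\rangle .
\end{equation}
Write $\P^*$ and $\E^*$ for probability and expectation given the data. We study the exact conditional law, so Monte Carlo error is not included in
\[
\rho_n=\sup_x|\P^*(F_n^*\le x)-\P(F_n\le x)| .
\]

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, for every admissible weight and all large $n$,
\[
\E\sup_x\Big|\P^*(F_n^*\le x)-\N\Big(\frac{x-\kappa b_n}{\sigma_n}\Big)\Big|\le Cr_n .
\]
\end{theorem}

Inverse moments appear because $S(Wx-y)=\sign(W)S(x-y/W)$. The $j$th derivative of the score is therefore multiplied by $\sign(W)W^{-j}$. Admissibility fixes the mean of this factor for $j=0,1$, and $\kappa$ is its mean for $j=2$. If $1/W$ takes the two values $v>0$ and $-v'<0$, then admissibility and $\kappa=1$ require $v+v'=2$ and $v^2-v'^2=2$. This gives \eqref{opt}.

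Let $q^*_\tau$ be the $\tau$-quantile of $F_n^*$ under $\P^*$. The percentile-based interval of \citet{Cheng2024} is
\[
\mathcal C_n=\big[\langle u,\bar\beta_n\rangle-n^{-1/2}q^*_{1-\tau/2},\ \langle u,\bar\beta_n\rangle-n^{-1/2}q^*_{\tau/2}\big].
\]

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a4} hold and let $W$ be admissible.
\begin{enumerate}
\item[(i)] If $\kappa=1$, as for the weights \eqref{opt}, then $\E\rho_n\le Cr_n$. If also $\alpha>1/4$, the coverage of $\mathcal C_n$ tends to $1-\tau$.
\item[(ii)] Suppose that $\mu=\gamma|1-\kappa||b|/\sigma$ is positive, as it is for Rademacher weights when $b\neq0$. Then, in probability,
\[
n^{\alpha-1/2}\rho_n\to\frac{\mu}{(1-\alpha)\sqrt{2\pi}}\quad\text{if }\alpha>\tfrac12,\qquad
\rho_n\to2\N(\mu)-1\quad\text{if }\alpha=\tfrac12 .
\]
If $\alpha<1/2$, then $\rho_n\to1$ in probability and the coverage of $\mathcal C_n$ tends to zero.
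\end{enumerate}
\end{corollary}

\section{Lower bounds}\label{s4}
Take $d=1$, $X\equiv1$ and $\H=\R^9$, which may be viewed as a nine-dimensional space of curves. Write $R=\|U\|$ and $S=S(U)=(S_1,\ldots,S_9)$. Under the reference law $\P_0$, let $R$ be uniform on $[1,2]$ and let $S$ be independent of $R$ and uniform on the sphere. The functions $1,r^{-1},\ldots,r^{-4}$ are linearly independent on $[1,2]$. Their span therefore contains functions $f_0,\ldots,f_4$ with
\begin{equation}\label{dual}
\E_0\{f_i(R)R^{-j}\}=\mathbf 1\{i=j\},\qquad 0\le i,j\le4 .
\end{equation}
We use three families of error laws, specified by their densities with respect to $\P_0$:
\begin{align*}
\text{Model I:}&\quad 1+\theta f_2(R)S_1, &&\langle u,z\rangle=z_1;\\
\text{Model II:}&\quad 1+\theta\{f_0(R)S_1S_2S_3+f_3(R)S_1S_2S_3S_4\}, &&\langle u,z\rangle=z_4;\\
\text{Model III:}&\quad 1+\theta f_0(R)(S_1^2-S_2^2), &&\langle u,z\rangle=z_1 .
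\end{align*}
Here $0\le\theta\le\theta_0$, and $\theta_0>0$ is so small that all three densities lie in $[1/2,3/2]$. Appendix \ref{models} verifies Assumptions \ref{a1}--\ref{a3} and $\sigma>0$. It also shows that Model I has $b=-2\theta/(81a^2)$, where $a=\frac89\log2$. Hence Corollary \ref{c1}(ii) applies to Rademacher weights in Model I whenever $\theta>0$.

In Model II, the first perturbation skews the spatial sign, and the second converts that skewness into a bias of order $\gamma_k^2$. All other sources of bias at this order are absent. Every admissible weight removes the skewness, and so misses the bias.

\begin{theorem}\label{t3}
Consider Model II with a fixed $\theta\in(0,\theta_0]$, and let Assumption \ref{a4} hold with $\alpha\le1/2$. There is a constant $c_0>0$, not depending on the weights, such that for every admissible weight law
\[
\frac{\rho_n}{\min(1,r_n)}\to c_0\quad\text{in probability}.
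\]
In particular, no admissible weight law gives a consistent bootstrap in this model when $\alpha\le1/4$.
\end{theorem}

For $\alpha>1/2$, the lower bound applies to every method.

\begin{theorem}\label{t4}
Consider Model III with fixed $\beta$, and let Assumption \ref{a4} hold with $\alpha>1/2$. There is $c>0$ such that, for all large $n$, every distribution function $\hat H_n$ computed from the first $n$ observations satisfies
\[
\sup_{0\le\theta\le\theta_0}\E_\theta\sup_x|\hat H_n(x)-\P_\theta(F_n\le x)|\ge cn^{-1/2}.
\]
The bootstrap with the weights \eqref{opt} satisfies $\sup_\theta\E_\theta\rho_n\le Cn^{-1/2}$.
\end{theorem}

\section{Conclusion}
Under Assumptions \ref{a1}--\ref{a4}, the best worst-case error of the online wild bootstrap over admissible weight laws has order $\min(1,n^{-1/2}\sum_{k\le n}\gamma_k^2)$. The weights $2/3$ and $-2$ attain it. Rademacher weights give $\min(1,n^{-1/2}\sum_{k\le n}\gamma_k)$ when $b\ne0$.

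Our rates concern the Kolmogorov distance for one linear functional, and we do not claim rates for coverage probabilities or simultaneous bands. Theorem \ref{t3} does not cover weights that depend on the data. We also do not know how far the exponent eight in Assumption \ref{a3} can be lowered.

\appendix
\section{Auxiliary lemmas and propositions}
Assumptions \ref{a1}--\ref{a4} and \eqref{adm} are in force throughout. We treat the two recursions together, using the following dictionary.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $z_k$ & $V_k$ & $e_k$ & $\P^\circ$ & $k$th input\\
\midrule
Estimator & $\beta_k-\beta$ & $1$ & $0$ & $\P$ & $(X_k,U_k)$\\
Bootstrap & $\Upsilon_k$ & $1/W_k$ & $\bar\beta_k-\beta$ & $\P^*$ & $W_k$\\
\bottomrule
\end{tabular}
\end{center}
In both cases
\[
z_k=z_{k-1}-\gamma_kg_k(z_{k-1}),\qquad g_k(z)=\sign(V_k)\psi_k(e_{k-1}+V_kz).
\]
Under $\P^\circ$ the $e_k$ are fixed, the inputs are independent, $g_k$ depends only on the $k$th input, and $\E^\circ g_k(0)=0$. Put $\kappa=\E(V|V|)$ and $\kappa'=\E|V|^3$, so that both equal one for the estimator. Let $Z=\sum_{k=1}^n\langle u,z_k\rangle$. All $L^p$ norms are unconditional.

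Give each input an independent copy. For a random variable $\chi$, let $\chi^i$ be its value after the $i$th input is replaced by its copy, and put $\Delta_i\chi=\chi-\chi^i$. Note that $\Delta_ie_k=0$. Let $\E_k$ be expectation given the $\sigma$-field $\F_k$ of all data, weights and copies up to time $k$. Define
\[
G_k(z)=\E_{k-1}g_k(z),\quad H_k(z)=G_k(z)-\Gamma z,\quad \eta_k=g_k(z_{k-1})-\Gamma z_{k-1},\quad y_k=K_kz_{k-1}.
\]
Then $G_k(0)=0$, $z_k=y_k-\gamma_k\eta_k$ and $\E_{k-1}\eta_k=H_k(z_{k-1})$.

\subsection{Smoothness and summation}
\begin{lemma}\label{l1}
(a) The maps $g_k$ are uniformly bounded. Almost surely, $g_k$ is smooth on the convex hull of any four given $\F_{k-1}$-measurable points. For an $\F_{k-1}$-measurable $z$, the operator $Dg_k(z)$ is self-adjoint and nonnegative, and
\[
\E_{k-1}\|Dg_k(z)\|^8+\E_{k-1}\|D^2g_k(z)\|^4\le C .
\]
(b) $\Phi$ has bounded derivatives up to order five, and $\Xi$ up to order two. They can be computed under the expectation. Moreover,
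\[
\|DH_k(z)\|\le C(\|e_{k-1}\|+\|z\|),\qquad \|DH_k(z)-\kappa T(z,\cdot)\|\le C(\|e_{k-1}\|+\|z\|^2).
\]
(c) There are $c,\delta>0$ such that $\Gamma\succeq c\I$, and $DG_k(z)\succeq c\I$ whenever $\|z\|,\|e_{k-1}\|\le\delta$.
\end{lemma}

\begin{proof}
For $x\ne0$ we have $\|D^jS(x)\|\le C_j\|x\|^{-j}$ and $DS(x)=\{\I-S(x)\otimes S(x)\}/\|x\|$. By Assumption \ref{a3}, a ball of radius $t$ has $U$-probability $\O(t^8)$. A covering argument shows that $U$ almost surely avoids any given affine space of dimension at most three. Conditioning on $(\F_{k-1},X_k,V_k)$ and using $\E|V|^8<\infty$ proves (a).

Taylor's formula along segments and Fubini's theorem now give the claims on $\Phi$ and $\Xi$. Since $\E|V|=1$, we have $DH_k(z)=\E_V[|V|\{D\Phi(e_{k-1}+Vz)-\Gamma\}]$. This gives the remaining bounds in (b).

Next, $\Gamma=\Sigma\otimes\{\E\|U\|^{-1}\I-L\}$, where $L=\E\{S(U)\otimes S(U)/\|U\|\}$. The nonnegative operator $L$ has trace $\E\|U\|^{-1}$ and rank at least two, so its norm is smaller than its trace. Thus $\Gamma\succeq c\I$. As $D\Phi$ is Lipschitz, $D\Phi\succeq c\I/2$ near zero. To obtain (c), restrict $DG_k(z)=\E_V\{|V|D\Phi(e_{k-1}+Vz)\}$ to a bounded set of values of $V$ with positive probability.
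\end{proof}

For $1\le i\le k$, the symbol $w_{ik}$ denotes a nonnegative deterministic array with $w_{ik}\le C_N(1+s_k-s_i)^{-N}$ for every $N$. Like $C$, it may change between occurrences. Since $k/i\le C(1+s_k-s_i)^{1/(1-\alpha)}$, it absorbs all powers of $k/i$. Comparison with an integral gives
\begin{equation}\label{kernel}
\sum_{k\ge i}\gamma_iw_{ik}\le C,\qquad \sum_{i\le k}\gamma_i^{1+p}w_{ik}\le C\gamma_k^p\quad(p\ge0).
\end{equation}
For $i\le j\le k$, the bounds $w_{ij}w_{jk}$ and $w_{ik}$ are interchangeable. By Lemma \ref{l1}(c), $\|K_{ik}\|\le w_{ik}$. More generally, if $0\le x_k\le(1-c\gamma_k+C\gamma_k^2)x_{k-1}+\gamma_ka_k$ for $k>j$, with $a_k\geq0$, then
\begin{equation}\label{rec}
x_k\le w_{jk}x_j+\sum_{l=j+1}^k\gamma_lw_{lk}a_l .
\end{equation}
We call a sequence \emph{negligible} if it is $\O(k^{-N})$ for every $N$. Such a sequence is at most $\gamma_k^pw_{ik}$ for any fixed $p$ and all $i\le k$.

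By \eqref{kernel}, $Q_k$ and $\Pi_k/\gamma_k$ are bounded. On the range $0\le s_l-s_k\le A$, we have $\gamma_l/\gamma_k\to1$ and $\|K_{kl}-e^{-(s_l-s_k)\Gamma}\|\to0$ uniformly as $k\to\infty$. The terms outside this range contribute $\O(1/A)$. Convergence of Riemann sums therefore gives
\begin{equation}\label{limits}
Q_k\to\Gamma^{-1}\ \text{ as }\min(k,s_n-s_k)\to\infty,\qquad \Pi_k/\gamma_k\to\Pi .
\end{equation}
The indices with $\min(k,s_n-s_k)\le A$ carry a vanishing fraction of $n$ and of $s_n$, and also of $\Lambda_n$ if $\alpha\le1/2$. Hence
\begin{equation}\label{limits2}
\sigma_n\to\sigma,\qquad \sqrt n\,b_n/s_n\to b .
\end{equation}

We use two identities repeatedly. For the first, let $P_0,\ldots,P_n$ be deterministic homogeneous polynomials of a common degree between one and three, with norms at most $C$. The polynomials $\tilde P_k(z)=\gamma_k\sum_{l=k}^nP_l(K_{kl}z)$ also have bounded norms. They satisfy $P_k(z_k)=\gamma_k^{-1}\tilde P_k(z_k)-\gamma_{k+1}^{-1}\tilde P_{k+1}(y_{k+1})$, with $\tilde P_{n+1}=0$. Therefore
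\begin{equation}\label{parts}
\sum_{k=0}^nP_k(z_k)=c_n+\sum_{k=1}^n\chi_k,\qquad \chi_k=\gamma_k^{-1}\{\tilde P_k(y_k-\gamma_k\eta_k)-\tilde P_k(y_k)\},
\end{equation}
where $c_n$ denotes a bounded deterministic term. In degree one this gives
\begin{equation}\label{lin}
\sum_{k=1}^nz_k=c_n-\sum_{k=1}^nQ_k\eta_k .
\end{equation}
In degrees two and three, respectively,
\begin{align}
\chi_k&=-2\tilde P_k(y_k,\eta_k)+\gamma_k\tilde P_k(\eta_k,\eta_k),\label{quad}\\
\chi_k&=-3\tilde P_k(y_k,y_k,\eta_k)+3\gamma_k\tilde P_k(y_k,\eta_k,\eta_k)-\gamma_k^2\tilde P_k(\eta_k,\eta_k,\eta_k).\label{cub}
\end{align}

For the second, let $\chi_k$ be any square-integrable $\F_k$-measurable variables in a Hilbert space. The differences $\E^\circ\chi_k-\E^\circ\E_{k-1}\chi_k$ vanish for the estimator. For the bootstrap they are martingale differences in the filtration of the data, because $\E^*\E_{k-1}\chi_k$ is the expectation of $\E^*\chi_k$ given the first $k-1$ observations. By orthogonality,
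\begin{equation}\label{orth}
\Big\|\sum_k\E^\circ\chi_k-\sum_k\E^\circ\E_{k-1}\chi_k\Big\|_2^2\le\sum_k\|\E^\circ\chi_k\|_2^2 .
\end{equation}

\subsection{Moments and stability}
Put $\nu_k=k^{-1/2}+\gamma_k$. Then $\nu_k\le C\gamma_k^{1/2}$ and $1+\Lambda_n^{1/2}+\sum_{k\le n}\gamma_k\nu_k\le C\Lambda_n$. For the geometric median without covariates, moment rates of the following kind are due to \citet{Godichon2016}.

\begin{lemma}\label{l2}
We have $z_k=\O_*(\gamma_k^{1/2})$, $e_k=\O_*(\nu_k)$ and $H_k(z_{k-1})=\O_*(\gamma_k)$.
\end{lemma}

\begin{proof}
Suppose first that $\P(\|e_k\|>\delta)$ is negligible, which is trivial for the estimator. When $\|e_{k-1}\|\le\delta$, Lemma \ref{l1} gives
\begin{equation}\label{drift}
\langle z,G_k(z)\rangle\ge c\|z\|\min(\|z\|,\delta).
\end{equation}
The function $\varphi(z)=(1+\|z\|^2)^{1/2}$ has bounded first and second derivatives. Hence
\[
\varphi(z_k)\le\varphi(z_{k-1})-\gamma_k\frac{\langle z_{k-1},G_k(z_{k-1})\rangle}{\varphi(z_{k-1})}+\gamma_kd_k+C\gamma_k^2
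\]
for bounded martingale differences $d_k$.

Let $n$ be large and $n_0=\lceil\sqrt n\rceil$. Outside an event of negligible probability, $\|e_k\|\le\delta$ for $n_0\le k\le n$. Suppose in addition that $\|z_n\|>\delta$, and let $j\ge n_0$ be the least index such that $\|z_k\|\ge\delta/2$ for $j\le k\le n$. Then
\[
\sum_{k=j+1}^n\gamma_kd_k\ge\varphi(z_n)-\varphi(z_j)+c(s_n-s_j)\ge c'(1+s_n-s_j).
\]
The last step uses $\|z_j\|\le3\delta/4$ if $j>n_0$, and $\varphi(z_j)\le Cs_{n_0}=o(s_n)$ if $j=n_0$. By Azuma's inequality and a union bound over $j$, this has probability at most $n\exp(-c/\gamma_{n_0})$. Thus $\P(\|z_n\|>\delta)$ is negligible.

Since $\|z_k\|\le Ck$, expanding the norm and using \eqref{drift} gives, for integers $p\ge1$,
\[
\E\|z_k\|^{2p}\le(1-c\gamma_k)\E\|z_{k-1}\|^{2p}+C\gamma_k^2\E\|z_{k-1}\|^{2p-2}+C\gamma_k^{2p}.
\]
Induction on $p$, with \eqref{rec} and \eqref{kernel}, yields $z_k=\O_*(\gamma_k^{1/2})$.

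For the estimator, Lemma \ref{l1}(b) now gives $H_k(z_{k-1})=\O_*(\gamma_k)$. The variables $\zeta_k=\eta_k-H_k(z_{k-1})$ are bounded martingale differences. By \eqref{lin} and Burkholder's inequality in Hilbert space, $\bar\beta_n-\beta=\O_*(\nu_n)$. This verifies the initial supposition for the bootstrap, and all the claims follow.
\end{proof}

\begin{lemma}\label{l3}
For $i\le k$, $\|\Delta_iz_k\|_8\le\gamma_iw_{ik}$. For $i<j\le k$, $\|\Delta_i\Delta_jz_k\|_4\le\gamma_i\gamma_jw_{ik}$.
\end{lemma}

\begin{proof}
Fix $i$. We have $\|\Delta_iz_i\|\le C\gamma_i$ and, for $k>i$,
\begin{equation}\label{J}
\Delta_iz_k=(\I-\gamma_kJ_k)\Delta_iz_{k-1},\qquad J_k=\int_0^1Dg_k\{tz_{k-1}+(1-t)z_{k-1}^i\}\,dt .
\end{equation}
Let $p\in\{4,8\}$, and let $v$ be $\F_{k-1}$-measurable with $\|v\|\le Ck$. Expanding the even power and using Lemma \ref{l1}(a) gives
\[
\E_{k-1}\|(\I-\gamma_kJ_k)v\|^p\le(1+C\gamma_k^2)\|v\|^p-p\gamma_k\|v\|^{p-2}\langle v,(\E_{k-1}J_k)v\rangle .
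\]
By Lemmas \ref{l1}(c) and \ref{l2}, $\E_{k-1}J_k\succeq c\I$ outside an event of negligible probability, uniformly in $i$. Therefore
\begin{equation}\label{contr}
\|(\I-\gamma_kJ_k)v\|_p\le(1-c\gamma_k+C\gamma_k^2)\|v\|_p+\text{a negligible term}.
\end{equation}
The first claim follows from \eqref{rec}. For $k\ge j>i$, subtracting two versions of \eqref{J} gives
\[
\Delta_i\Delta_jz_k=(\I-\gamma_kJ_k)\Delta_i\Delta_jz_{k-1}-\gamma_k(J_k-J_k^j)(\Delta_iz_{k-1})^j .
\]
At $k=j$, the first term is zero and the second has $L^4$ norm at most $\gamma_i\gamma_jw_{ij}$. For $k>j$, Lemma \ref{l1}(a) gives
\[
\E_{k-1}\|J_k-J_k^j\|^4\le C\{\|\Delta_jz_{k-1}\|+\|(\Delta_jz_{k-1})^i\|\}^4 .
\]
By the first claim and H\"older's inequality, the second term then has $L^4$ norm at most $\gamma_k\gamma_i\gamma_jw_{ik}$. Apply \eqref{contr} and \eqref{rec} again.
\end{proof}

\begin{lemma}\label{l4}
Let $m_k=\E^\circ z_k$. Then $\|m_k\|_2+\|\E^\circ\eta_k\|_2\le C\gamma_k$. The variables in \eqref{quad} and \eqref{cub} satisfy $\|\E^\circ\chi_k\|_2\le C\gamma_k$.
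\end{lemma}

\begin{proof}
Iterating $z_k=K_kz_{k-1}-\gamma_k\eta_k$ and applying \eqref{orth} gives, up to a negligible term,
\begin{equation}\label{m}
\|m_k\|_2\le\sum_{j\le k}\gamma_jw_{jk}\|H_j(z_{j-1})\|_2+\Big(\sum_{j\le k}\gamma_j^2w_{jk}\|\E^\circ\eta_j\|_2^2\Big)^{1/2}.
\end{equation}
Lemmas \ref{l1} and \ref{l2} give $\eta_k=\O_*(1)$ and $\eta_k-g_k(0)=\O_{L^8}(\gamma_k^{1/2})$. Since $\E^\circ g_k(0)=0$, we get $\|\E^\circ\eta_k\|_2\le C\gamma_k^{1/2}$. Then \eqref{m} yields $\|m_k\|_2\le C\gamma_k$.

Under $\P^\circ$, the map $g_k$ is independent of $z_{k-1}$. Taylor's formula therefore improves the bound on $\E^\circ\eta_k$ to
\[
\E^\circ\eta_k=\E^\circ[\{Dg_k(0)-\Gamma\}m_{k-1}]+\O_{L^2}(\gamma_k)=\O_{L^2}(\gamma_k).
\]
The same independence gives $\E^\circ\tilde P_k(y_k,g_k(0))=0$. After this term is removed from \eqref{quad}, every term in \eqref{quad} and \eqref{cub} is $\O_{L^2}(\gamma_k)$.
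\end{proof}

\subsection{Mean, variance and normal approximation}
\begin{proposition}\label{p1}
$\E^\circ Z=\kappa\sqrt n\,b_n+\O_{L^1}(\Lambda_n)$.
\end{proposition}

\begin{proof}
Write $z=z_{k-1}$ and $e=e_{k-1}$. Expand $G_k$ about zero and $\E_{k-1}\{g_k(z)\otimes g_k(z)\}=\E_V\Xi(e+Vz)$ about $e=z=0$. Lemmas \ref{l1} and \ref{l2} give
\begin{align}
H_k(z)&=\{D\Phi(e)-\Gamma\}z+\frac\kappa2T(z,z)+\frac{\kappa'}6D^3\Phi(0)(z,z,z)+\O_*(\gamma_k\nu_k),\label{E1}\\
\E_{k-1}(\eta_k\otimes\eta_k)&=\Omega+(\E V)D\Xi(0)z+\O_*(\nu_k).\label{E2}
\end{align}
We apply \eqref{parts} in decreasing order of degree. In each case, \eqref{orth} and Lemma \ref{l4} allow us to replace $\sum\E^\circ\chi_k$ by $\sum\E^\circ\E_{k-1}\chi_k$ with error $\O_{L^2}(\Lambda_n^{1/2})$.

For cubic $P_k$, equations \eqref{cub} and \eqref{E2} and the bound $H_k(z)=\O_*(\gamma_k)$ give
\[
\E^\circ\E_{k-1}\chi_k=3\gamma_k\tilde P_k(K_km_{k-1},\cdot,\cdot)[\Omega]+\O_{L^1}(\gamma_k^2)=\O_{L^1}(\gamma_k^2).
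\]
Thus
\begin{equation}\label{cubsum}
\sum_{k=0}^n\E^\circ P_k(z_k)=\O_{L^1}(\Lambda_n)\qquad\text{for cubic }P_k .
\end{equation}

For quadratic $P_k$, equations \eqref{quad}, \eqref{E1} and \eqref{E2} give
\[
\E_{k-1}\chi_k=\gamma_k\tilde P_k[\Omega]-\kappa\tilde P_k(K_kz,T(z,z))+\gamma_k(\E V)\tilde P_k[D\Xi(0)z]+\O_*(\gamma_k\nu_k).
\]
The second term is a deterministic cubic polynomial in $z$, so \eqref{cubsum} applies to it. The third has $\P^\circ$-mean $\O_{L^1}(\gamma_k^2)$ by Lemma \ref{l4}. Exchanging sums shows that $\sum_k\gamma_k\tilde P_k[\Omega]=\sum_kP_k[\Pi_k]$. Hence
\begin{equation}\label{quadsum}
\sum_{k=0}^n\E^\circ P_k(z_k)=\sum_{k=0}^nP_k[\Pi_k]+\O_{L^1}(\Lambda_n)\qquad\text{for quadratic }P_k .
\end{equation}

Finally, \eqref{lin} gives
\begin{equation}\label{meanZ}
\E^\circ Z=-\sum_{k=1}^n\langle q_k,\E^\circ H_k(z_{k-1})\rangle+\O_{L^1}(\Lambda_n^{1/2}).
\end{equation}
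Insert \eqref{E1}. Its first term has $\P^\circ$-mean $\{D\Phi(e)-\Gamma\}m_{k-1}=\O_{L^1}(\nu_k\gamma_k)$. Apply \eqref{quadsum} to the second term and \eqref{cubsum} to the third.
\end{proof}

\begin{proposition}\label{p2}
$\Var^\circ Z=n\sigma_n^2+\O_{L^1}(\sqrt n+s_n)$.
\end{proposition}

\begin{proof}
In this proof, $\approx$ denotes equality up to $\O_{L^1}(\sqrt n+s_n)$. Note that $\sum_{k\le n}\nu_k\approx0$. Put $\xi_k=-\langle q_k,g_k(0)\rangle$ and $M_k=\sum_{i\le k}\xi_i$. Under $\P^\circ$ the $\xi_k$ are bounded, centered and independent. We treat the three terms in
\[
\Var^\circ Z=-\Var^\circ M_n+\Var^\circ(Z-M_n)+2\E^\circ(M_nZ).
\]

\emph{The first term.} Since $\E_{k-1}\xi_k^2=\langle q_k,\Xi(e_{k-1})q_k\rangle$, inequality \eqref{orth} gives
\begin{equation}\label{varM}
\Var^\circ M_n\approx\sum_k\E^\circ\E_{k-1}\xi_k^2\approx n\sigma_n^2 .
\end{equation}

\emph{The second term.} With $J_k$ as in \eqref{J}, equation \eqref{lin} gives
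\[
\Delta_i(Z-M_n)=-\langle q_i,\Delta_i\{\eta_i-g_i(0)\}\rangle-\sum_{k>i}\langle q_k,(J_k-\Gamma)\Delta_iz_{k-1}\rangle .
\]
The leading term is $\O_{L^2}(\gamma_i^{1/2})$. Split $J_k-\Gamma$ into $J_k-\E_{k-1}J_k$ and $\E_{k-1}J_k-\Gamma=\O_*(\gamma_k^{1/2})$. By Lemma \ref{l3}, the martingale part of the sum has $L^2$ norm at most $(\sum_k\gamma_i^2w_{ik})^{1/2}\le C\gamma_i^{1/2}$. The other part has norm at most $\sum_k\gamma_k^{1/2}\gamma_iw_{ik}\le C\gamma_i^{1/2}$. The Efron--Stein inequality under $\P^\circ$ yields $\E\Var^\circ(Z-M_n)\le Cs_n$.

\emph{The third term.} Let $\chi$ be a function of the data and weights up to time $k$. Since $\E^\circ(\xi_i\chi^i)=0$,
\begin{equation}\label{cov}
\E^\circ(M_n\chi)=\E^\circ(M_k\chi)=\sum_{i\le k}\E^\circ(\xi_i\Delta_i\chi).
\end{equation}
Suppose that $f$ is a function determined by $e_{k-1}$, with $\|Df(z)\|\le C(\|e_{k-1}\|+\|e_{k-1}\|\|z\|+\|z\|^2)$. Then \eqref{cov}, the mean value theorem and Lemmas \ref{l2} and \ref{l3} give
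\begin{equation}\label{covf}
\E^\circ\{M_nf(z_{k-1})\}=\O_{L^1}(\nu_k).
\end{equation}

Now let $\ell_k$ be deterministic affine maps with bounded coefficients, and put $\chi_k=\langle\ell_k(z_{k-1}),\eta_k\rangle$. For $i<k$ we have $\Delta_i\eta_k=(J_k-\Gamma)\Delta_iz_{k-1}$, while $\Delta_k\eta_k$ is bounded. Thus $\sum_{i\le k}\|\Delta_i\eta_k\|_4\le C$ and $\sum_{i\le k}\|\Delta_i\chi_k\|_2\le C$. By \eqref{cov}, $\|\E^\circ(M_k\chi_k)\|_2\le C$. So \eqref{orth} lets us replace $M_k\chi_k$, with total error $\O_{L^2}(\sqrt n)$, by
\[
\E_{k-1}(M_k\chi_k)=M_{k-1}\langle\ell_k(z_{k-1}),H_k(z_{k-1})\rangle+\E_{k-1}(\xi_k\chi_k).
\]
By Taylor's formula, the last term is its value at $z_{k-1}=0$, plus a linear function of $z_{k-1}$, plus $\O_{L^1}(\gamma_k)$. The coefficient of the linear function is bounded and determined by $e_{k-1}$. By Lemma \ref{l4}, that function has $\P^\circ$-mean $\O_{L^1}(\gamma_k)$. We obtain
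\begin{equation}\label{affine}
\begin{split}
\sum_k\E^\circ\{M_n\langle\ell_k(z_{k-1}),\eta_k\rangle\}\approx{}&\sum_k\E^\circ\E_{k-1}\{\xi_k\langle\ell_k(0),g_k(0)\rangle\}\\
&+\sum_k\E^\circ\{M_n\langle\ell_k(z_{k-1}),H_k(z_{k-1})\rangle\}.
\end{split}
\end{equation}

If the $\ell_k$ are linear, the first sum on the right vanishes, and the second is $\approx0$ by Lemma \ref{l1}(b) and \eqref{covf}. This handles the first term of \eqref{quad}. For its second term, \eqref{cov} gives $\gamma_k\E^\circ\{M_n\tilde P_k(\eta_k,\eta_k)\}=\O_{L^1}(\gamma_k)$. Therefore \eqref{parts} implies
\begin{equation}\label{covquad}
\sum_k\E^\circ\{M_nP_k(z_k)\}\approx0\qquad\text{for quadratic }P_k .
\end{equation}

Finally, take $\ell_k\equiv-q_k$ in \eqref{affine}. The left side is $\E^\circ(M_nZ)$, and the first sum on the right is $\approx n\sigma_n^2$ by \eqref{varM}. In the second sum, split $H_k(z)$ into $\kappa T(z,z)/2$ and a remainder. Equation \eqref{covquad} applies to the former. Lemma \ref{l1}(b) and \eqref{covf} apply to the latter. Hence $\E^\circ(M_nZ)\approx n\sigma_n^2$, which proves the proposition.
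\end{proof}

\begin{proposition}\label{p3}
For all large $n$,
\[
\E\sup_x\Big|\P^\circ\Big(\frac{Z-\E^\circ Z}{\sqrt n}\le x\Big)-\N\Big(\frac x{\sigma_n}\Big)\Big|\le C\nu_n .
\]
\end{proposition}

\begin{proof}
We use the following consequence of \citet[Theorem 4.2, numbered as in the arXiv version]{LRP2017}. Let $Z$ be a function of $n$ independent inputs in a Polish space, with variance $v\in(0,\infty)$. A superscript $A$ means that the inputs indexed by $A$ are replaced by their copies. Put $\lambda_A=\{\binom n{|A|}(n-|A|)\}^{-1}$, so that $\sum_{A\not\ni j}\lambda_A=1$, and let
\[
\mathcal T=\frac12\sum_j\sum_{A\not\ni j}\lambda_A\,\Delta_jZ\,(\Delta_jZ)^A,\qquad
\mathcal T'=\frac12\sum_j\sum_{A\not\ni j}\lambda_A\,\Delta_jZ\,|(\Delta_jZ)^A| .
\]
Then the Kolmogorov distance between the standardized $Z$ and the standard normal law is at most
\begin{equation}\label{LRP}
v^{-1}\{(\Var\mathcal T)^{1/2}+(\Var\mathcal T')^{1/2}\}+v^{-3/2}\sum_j(\E|\Delta_jZ|^6)^{1/2}.
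\end{equation}

We apply this under $\P^\circ$. Lemma \ref{l3} and \eqref{kernel} give $\|\Delta_jZ\|_6\le C$, and $\|\Delta_i\Delta_jZ\|_4\le\gamma_iw_{ij}$ for $i<j$. Thus $\sum_{j\ne i}\|\Delta_i\Delta_jZ\|_4\le C$ for every $i$.

View $\mathcal T$ and $\mathcal T'$ as functions of the $2n$ inputs and copies, and resample one of the two variables with index $i$. The summand with $j=i$ changes by $\O_{L^2}(1)$. For $j\ne i$, each of $\Delta_jZ$ and $(\Delta_jZ)^A$ changes by zero or by a variable distributed as $\Delta_i\Delta_jZ$. By H\"older's inequality, the total change is $\O_{L^2}(1)$. The Efron--Stein inequality gives $\E\Var^\circ\mathcal T+\E\Var^\circ\mathcal T'\le Cn$.

Let $v=\Var^\circ Z$. The expectation of \eqref{LRP} on the event $\{v\ge n\sigma^2/2\}$ is therefore $\O(n^{-1/2})$. By Proposition \ref{p2}, \eqref{limits2} and Markov's inequality, the complement has probability $\O(\nu_n)$. On the event, replacing $v/n$ by $\sigma_n^2$ changes the normal distribution function by at most $C|v/n-\sigma_n^2|=\O_{L^1}(\nu_n)$.
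\end{proof}

\section{Main proofs}
\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}
The limits in Theorem \ref{t1} are \eqref{limits2}. By Proposition \ref{p1}, $\E F_n=b_n+\O(r_n)$ and $\E^*F_n^*=\kappa b_n+\O_{L^1}(r_n)$. Since $\N$ is Lipschitz and $\nu_n\le Cr_n$, Proposition \ref{p3} gives both bounds. The constants above involve the model only through the quantities listed after Theorem \ref{t1}, which gives the stated uniformity. \qed

\subsection{Proof of Corollary \ref{c1}}
Let $D_n=\E F_n-\E^*F_n^*$. Proposition \ref{p3}, applied to both recursions, gives
\begin{equation}\label{rho}
\rho_n=2\N\{|D_n|/(2\sigma_n)\}-1+\O_{L^1}(\nu_n).
\end{equation}
Moreover $D_n=(1-\kappa)b_n+\O_{L^1}(r_n)$, $s_n/\sqrt n\sim\gamma n^{1/2-\alpha}/(1-\alpha)$ and $r_n=o(s_n/\sqrt n)$. All the claims about $\rho_n$ follow.

Proposition \ref{p3} also shows that $q^*_\tau-\E^*F_n^*\to\sigma\N^{-1}(\tau)$ in probability, and that $(F_n-\E F_n)/\sigma$ is asymptotically standard normal. The interval covers exactly when $q^*_{\tau/2}\le F_n\le q^*_{1-\tau/2}$. Its coverage therefore tends to $1-\tau$ if $D_n\to0$ in probability, and to zero if $|D_n|\to\infty$ in probability. \qed

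\subsection{Properties of the three models}\label{models}
In this subsection and the next two, $\E_0$ denotes expectation under the reference law of Section \ref{s4}. Each model has a bounded Lebesgue density on $\R^9$, so Assumption \ref{a3} holds uniformly in $\theta$.

By homogeneity, $D^j\psi_k(0)$ and $D^j(\psi_k\otimes\psi_k)(0)$ are $R^{-j}$ times functions of $S$. By \eqref{dual}, a perturbation containing $f_i$ leaves $D^j\Phi(0)$ and $D^j\Xi(0)$ unchanged for all $j\le4$ with $j\ne i$. Under $\P_0$, symmetry gives
\begin{equation}\label{ref}
\Phi(0)=0,\quad \Gamma=a\I,\quad \Omega=\I/9,\quad T=0,\quad D^4\Phi(0)=0,\quad D\Xi(0)=0,
\end{equation}
where $a=\frac89\E_0R^{-1}=\frac89\log2$.

In Model I, the first three identities persist, so $\Pi=\I/(18a)$. The map $\Phi$ is the gradient of $h\mapsto\E\|U-h\|$, and the Laplacian of $\|x\|$ is $8/\|x\|$. Hence $T[\I]=8\E(SR^{-2})=8\theta u/9$ and $b=-2\theta/(81a^2)$.

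In Model II, all of \eqref{ref} persists, because $S_1S_2S_3$ is orthogonal under $\P_0$ to every polynomial of degree at most two.

Model III is symmetric about zero. It has $\Phi(0)=0$, $T=0$ and $\Gamma=a\I$, and
\begin{equation}\label{om}
\langle u,\Omega u\rangle=\tfrac19+\theta\,\E_0(S_1^4-S_1^2S_2^2)=\tfrac19+\tfrac{2}{99}\theta .
\end{equation}
In all three models $\sigma\ge1/(3a)$.

\subsection{Proof of Theorem \ref{t3}}
Since $\alpha\le1/2$, we have $\nu_k\le C\gamma_k$, $\Lambda_n\to\infty$ and $\sum_{k\le n}\gamma_k^{5/2}=o(\Lambda_n)$. As $\Gamma=a\I$, we treat $K_{kl}$ and $Q_k$ as scalars.

\emph{Step 1: the cubic term.} Let $P(x)=\frac16\langle u,D^3\Phi(0)(x,x,x)\rangle$ for $x\in\R^9$. We have
\[
\partial_1\partial_2\partial_3\partial_4\|x\|=-15x_1x_2x_3x_4/\|x\|^7,
\]
so the coefficient of $x_1x_2x_3$ in $P$ is $-15\theta\,\E_0(S_1S_2S_3S_4)^2$. Under $\P_0$, the product $S_1S_2S_3$ is orthogonal to every other cubic monomial. Therefore
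\[
\E P(S)=-\lambda,\qquad \lambda=15\theta^2\,\E_0(S_1S_2S_3S_4)^2\,\E_0(S_1S_2S_3)^2>0 .
\]

By \eqref{ref}, $\Phi(h)=ah+\frac16D^3\Phi(0)(h,h,h)+\O(\|h\|^5)$. Write $z=z_{k-1}$ and $e=e_{k-1}=\O_*(\gamma_k)$. For both recursions,
\begin{equation}\label{H2}
H_k(z)=\O_*(\gamma_k^{3/2}),\qquad \langle u,H_k(z)\rangle=\kappa'P(z)+3\kappa P(e,z,z)+\O_*(\gamma_k^{5/2}).
\end{equation}
Now \eqref{m} and Lemma \ref{l4} give $\|m_k\|_2\le C\gamma_k^{3/2}$, and \eqref{E2} becomes $\E_{k-1}(\eta_k\otimes\eta_k)=\Omega+\O_*(\gamma_k)$.

Apply \eqref{parts} with $P_k=Q_{k+1}P$, where $Q_{n+1}=0$. Then $\tilde P_k=\tilde Q_kP$ with $\tilde Q_k=\gamma_k\sum_{l=k}^nQ_{l+1}K_{kl}^3$. The Riemann sum argument for \eqref{limits} shows that $\tilde Q_k\to1/(3a^2)$ as $\min(k,s_n-s_k)\to\infty$. By the preceding bounds, applying $\E^\circ\E_{k-1}$ to the first two terms of \eqref{cub} gives $\O_{L^1}(\gamma_k^{5/2})$. In the third term, $\eta_k$ may be replaced by $g_k(0)$ with the same error. Using \eqref{orth} and Lemma \ref{l4}, we obtain
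\begin{equation}\label{skew}
\sum_{k=1}^nQ_k\E^\circ P(z_{k-1})=-\sum_{k=1}^n\gamma_k^2\tilde Q_k\,\E^\circ\E_{k-1}P(g_k(0))+o_{L^1}(\Lambda_n).
\end{equation}

\emph{Step 2: the estimator.} Here $e=0$ and $g_k(0)=-S(U_k)$, so $\E_{k-1}P(g_k(0))=\lambda$. Equations \eqref{meanZ}, \eqref{H2} and \eqref{skew} give
\[
\E F_n=\{\lambda/(3a^2)+o(1)\}\,r_n .
\]

\emph{Step 3: the bootstrap.} Here $\E_{k-1}P(g_k(0))=0$, because $\E\sign(W)^3=0$. Thus \eqref{skew} is $o_{L^1}(\Lambda_n)$. It remains to bound
\[
B_n=\sum_{k=1}^nQ_k\E^*P(e_{k-1},z_{k-1},z_{k-1}).
\]
We have $z_k\otimes z_k=K_k^2\,z_{k-1}\otimes z_{k-1}+\gamma_k\chi_k$, where $\chi_k=-y_k\otimes\eta_k-\eta_k\otimes y_k+\gamma_k\eta_k\otimes\eta_k$. As in Lemma \ref{l4}, $\|\E^*\chi_k\|_2\le C\gamma_k$. Step 1 gives $\E_{k-1}\chi_k=\gamma_k\Omega+\O_*(\gamma_k^2)$. Iterating and applying \eqref{orth} in the space of $9\times9$ matrices yields
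\[
\E^*(z_k\otimes z_k)=\Pi_k+\O_{L^2}(\gamma_k^{3/2}).
\]
Next, apply \eqref{lin} and \eqref{H2} to the estimator with horizon $k$. Since $3\alpha/2<1$,
\[
e_k=k^{-1}\sum_{j\le k}c_{jk}\zeta_j+\O_*(\gamma_k^{3/2}),
\]
where the $c_{jk}$ are bounded constants and the $\zeta_j$ are the bounded martingale differences from Lemma \ref{l2}. Combining the last two displays gives
\[
B_n=\sum_{j\le n}\langle v_j,\zeta_j\rangle+\O_{L^1}\Big(\sum_{k\le n}\gamma_k^{5/2}\Big),
\]
with deterministic vectors satisfying $\|v_j\|\le C\sum_{k\ge j}\gamma_k/k\le C\gamma_j$. The martingale is $\O_{L^2}(\Lambda_n^{1/2})$, so $B_n=o_{L^1}(\Lambda_n)$. By \eqref{meanZ} and \eqref{H2}, $\E^*F_n^*=o_{L^1}(r_n)$.

\emph{Step 4: conclusion.} For every admissible weight law, $D_n/r_n\to\lambda/(3a^2)$ in probability. Also $\nu_n=o\{\min(1,r_n)\}$. The sequence $r_n$ tends to $0$, $2\gamma^2$ or $\infty$ according as $\alpha>1/4$, $\alpha=1/4$ or $\alpha<1/4$. In each case, \eqref{rho} gives a positive limit for $\rho_n/\min(1,r_n)$ that does not depend on the weights. \qed

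\subsection{Proof of Theorem \ref{t4}}
In Model III, $b_n=0$ and the scalars $Q_k$ do not depend on $\theta$. By \eqref{om},
\[
\sigma_n^2(\theta)=(1+2\theta/11)\,\sigma_n^2(0).
\]
Theorems \ref{t1} and \ref{t2} hold uniformly in $\theta$, and $r_n\le Cn^{-1/2}$. This proves the upper bound.

For the lower bound, take $\theta=t/\sqrt n$ with $t$ fixed. By Theorem \ref{t1}, for all large $n$,
\[
\sup_x|\P_\theta(F_n\le x)-\P_0(F_n\le x)|\ge(ct-C)n^{-1/2},
\]
where $c$ and $C$ do not depend on $t$. Choose $t$ with $ct-C>2$. Let $\mathcal A$ be the event that $\hat H_n$ is within $n^{-1/2}$ of $\P_0(F_n\le\cdot)$ in supremum norm. The loss exceeds $n^{-1/2}$ on $\mathcal A^c$ under $\P_0$, and on $\mathcal A$ under $\P_\theta$.

The chi-square divergence for one observation is at most $C\theta^2$. Hence the Kullback--Leibler divergence for $n$ observations is at most $Ct^2$. The Bretagnolle--Huber inequality gives $\P_0(\mathcal A^c)+\P_\theta(\mathcal A)\ge\frac12e^{-Ct^2}$. The larger of the two risks is therefore at least $\frac14e^{-Ct^2}n^{-1/2}$. \qed

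\end{document}
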